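\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Minimum Age of Information over Slow Rayleigh Fading with Limited Memory and No Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that sends $N$-bit status updates over a Rayleigh block-fading channel, with a peak power constraint and no feedback. The destination knows the channel gains and the generation times, and it detects its decoding errors. We seek the minimum average age of information (AoI) over all causal codes whose encoder has $BN$ bits of memory, the size of $B$ updates. Time is measured in units of $2N\ln 2/\gamma$ channel uses, where $\gamma$ is the fixed signal-to-noise ratio, and $\tau$ is the coherence time. Updates arrive as a Poisson process whose rate is at least a constant per time unit and at most one per channel use. When $\tau\to\infty$ and $\ln\tau=o(N)$, we prove that the minimum is $\Theta(\tau^{1/(2^{B+1}-1)})$ for every fixed $B$. We also find the leading constants at the two extremes: the minimum is asymptotic to $3\tau^{1/3}/(4(2^{1/3}-1))$ for a single buffer, and to $(\log_2\tau)^2/4$ for unlimited memory. Packet management with separately decoded codewords of one blocklength cannot beat order $\tau^{1/2}$. Hence, in this regime, each additional buffer for stale updates improves the order of the AoI.
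\end{abstract}

\section{Introduction}
A controller that tracks a machine through a wireless sensor acts on the last reading it has decoded, so it matters how old that reading is. The age of information (AoI) measures this quantity \cite{KYG}. It equals $t-r(t)$, where $r(t)$ is the generation time of the freshest update decoded by time $t$. Simple sensors have little memory and often receive no feedback. Their packets are also much shorter than the coherence time of the channel, so a single deep fade can destroy a long run of updates.

Queueing studies showed that the AoI is reduced by discarding old packets \cite{Costa} and by serving the newest packet first \cite{Bedewy}. The effect of the blocklength on a queue of short packets was analyzed in \cite{Devassy}. Wang et al.\ \cite{Wang} combined the two subjects for a source with Poisson arrivals, one buffer and no feedback. They computed the average AoI of non-preemption (NP), preemption (PR) and retransmission (RT) schemes over a Gaussian channel, and optimized the blocklength of each. Nonlinear age penalties were treated in \cite{Tang}, and feedback-free coding for erasure channels in \cite{Yates,Najm}. Wegener and Jorswieck \cite{WJ} recently showed that varying the blocklength within a discrete set can help without feedback, although their gains in average AoI are small. For fading channels, \cite{Ostman} studied the peak AoI of short packets, \cite{Sud} studied blocklength adaptation, and \cite{Bhat} used layered coding to maximize throughput under an AoI constraint.

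Wang et al.\ justify the single buffer on the ground that an old update has no value once a new one exists. They also suggest handling fading by changing the formula for the block error rate, which is appropriate when errors are independent across packets. Under slow fading, however, a source without feedback cannot tell which blocklength it needs. What is then the best packet management, and is one buffer still enough? We answer these questions with lower bounds that hold for every causal code with a given memory. The encoder may mix updates, store parts of them, or select them by content. To our knowledge, the dependence of the minimum AoI on the encoder memory has not been determined before for this channel.

Our contributions concern the model of Section II. There, $\tau$ is the normalized coherence time, $N$ is the update size, and the asymptotic regime is $\tau\to\infty$ with $\ln\tau=o(N)$. (1) With memory for a fixed number $B$ of updates, the minimum average AoI is of order
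\[
\tau^{\alpha_B},\qquad \alpha_B=\frac{1}{2^{B+1}-1}.
\]
The exponents are thus $1/3,1/7,1/15,\ldots$, whereas NP, PR and RT have exponent at least $1/2$ for every choice of blocklength. (2) For one buffer, we find the exact leading constant and a non-preemptive scheme that attains it. (3) With unlimited memory, the minimum is asymptotic to $(\log_2\tau)^2/4$, and $\lceil\log_2\log_2\tau\rceil$ buffers come within a constant factor of it. The main step is a reduction of any encoder with $BN$ bits of memory to a family of time intervals, at most $B$ of which overlap.

We use several earlier ideas. Treating the fading states as receivers of a broadcast channel is the broadcast approach \cite{SS}, and the efficiency of time sharing for Gaussian broadcasting at low power is discussed in \cite{LTU}. Our dyadic schedules resemble the restart sequence of \cite{LSZ}. The problem of keeping nested point sets evenly spaced goes back to \cite{dBE}. Other tools are credited where they appear.

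\section{System Model}
\subsection{System Description}
In channel use (c.u.) $t$, the destination receives
\[
Y_t=\sqrt{H_t}\,X_t+Z_t,\qquad X_t^2\le\gamma,
\]
where the $Z_t$ are independent standard real Gaussian variables. The gain $H_t$ is constant over blocks of $T$ c.u. The gains of different blocks are independent and exponential with mean one. Both terminals know the block boundaries, only the destination knows the gains, and there is no feedback. Updates are generated at the points $g_1<g_2<\cdots$ of a Poisson process of rate $\lambda$ per c.u. Their contents $W_k$ are independent and uniform on $\{0,1\}^N$.

A \emph{scheme with memory $B$} has a state $S_t$ that takes at most $2^{BN}$ values. The state $S_t$ is a function of $S_{t-1}$ and of the contents generated in $(t-1,t]$, and $X_{t+1}$ is a function of $S_t$. These functions may depend on $t$, on the generation times up to $t$, and on randomness shared with the destination. None of this side information is charged to the memory. For $B=\infty$, the state is unrestricted.

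The destination knows the generation times so far. After each c.u., it may produce one estimate of each update generated so far. As in \cite{Wang,WJ}, error detection is ideal: an update is \emph{delivered} when an estimate of it is first correct. Let $r(t)$ be the largest generation time of an update delivered by time $t$, or zero if there is none.

Put
\[
\nu=N\ln2,\qquad n_0=2\nu/\gamma,\qquad \tau=T/n_0,\qquad L=\log_2\tau .
\]
Unless stated otherwise, \emph{time and AoI are measured in units of $n_0$ c.u.} At a small gain $h$, an update then needs about $1/h$ time units. The average AoI of a scheme is
\[
\Delta=\limsup_{x\to\infty}\frac1x\,\E\int_0^x(t-r(t))\,dt ,
\]
and $\Delta_B$ is its infimum over schemes with memory $B$. We fix $\gamma>0$ and $\rho>0$, and assume throughout that $\rho/n_0\le\lambda\le1$. Asymptotic notation refers to the regime
\begin{equation}\label{regime}
\tau\to\infty,\qquad \ln\tau=o(N),
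\end{equation}
which implies $N\to\infty$ and $\ln T=o(N)$. Implied constants may depend on $\gamma$, $\rho$ and an auxiliary constant $\eps\in(0,1/6]$.

We need one bound on the block error rate. Consider a codebook with independent uniform entries $\pm\sqrt\gamma$, and suppose that $s$ time units of a codeword are received at a gain of at least $h$. For every $\kappa\in(0,1)$, there is a decoder with
\begin{equation}\label{bler}
\Pr\{\text{error}\}\le \exp\big(-(1-\kappa)^2\nu sh\big)+\exp\Big(\nu-\frac{\kappa^2\nu sh}{1+\gamma h}\Big).
\end{equation}
To see this, degrade the output to gain $h$, correlate it with the signs of each codeword, and compare with the threshold $\kappa sn_0\sqrt{\gamma h}$. For the true codeword, the correlation is Gaussian with mean $sn_0\sqrt{\gamma h}$ and variance $sn_0$. For any other codeword, it is centered and sub-Gaussian with variance proxy $sn_0(1+\gamma h)$. The Chernoff and union bounds give (\ref{bler}).

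\subsection{Packet Management Schemes}
Our three schemes consist of \emph{jobs}. A job stores one update and transmits a codeword for it from its own random codebook. Its \emph{size} is its total transmission time. Each scheme restarts in every block, with empty buffers and new codebooks.

The first two schemes share a timetable. Let $y_i=\tau2^{-i}$, and define $M$ by $L^{3/2}\le y_M<2L^{3/2}$, so that $M\sim L$. For $1\le i\le M$, a job of \emph{level} $i$ and size $s_i$ is released at each odd multiple of $y_i$ in the block. In these two schemes we suppress rounding to whole c.u. All durations involved tend to infinity, so rounding changes them by factors $1+o(1)$, which the margins $\eps$ below absorb.

\subsubsection{Dyadic non-preemption (DN) scheme}
This scheme uses one buffer, and $s_i=y_i^{2/3}$. A job first listens for a time $w=L^{5/4}$ and stores the first update generated. It then transmits, so it occupies the buffer for a time $d_i=w+s_i$. A job released while the buffer is occupied is skipped.

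\subsubsection{Dyadic preemption (DP) scheme}
Here memory is unlimited, and
\[
s_i=\frac{2y_i}{(1+\eps)(M+2)}.
\]
On release, a job takes the freshest update generated in the block, if there is one. The source always serves the most recently released unfinished job. Preempted jobs are kept and resumed later.

\subsubsection{Nested interleaving (NI) scheme}
This scheme uses $B$ buffers. We define a \emph{$B$-schedule} on $x$ unit slots recursively, where $x$ is a power of two and sizes are counted in slots. The $0$-schedule is empty. For $B\ge1$ and $j\ge0$, let $R_j$ be the least power of two with
\[
R_j\ge40\cdot2^B\,2^{j\alpha_{B-1}/2},
\]
and put $P_j=2^jR_j$. If $P_0>x$, the schedule is empty. Otherwise, let $J$ be the largest index with $P_J\le x$. For $j\le J$, the first $2^{j+1}$ slots of each interval $[lP_j,(l+1)P_j)$ form a \emph{burst of order $j$}. Bursts are dyadic intervals, so any two are nested or disjoint. We retain only the maximal ones.

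In a retained burst of order $j$, the odd slots serve one job of size $2^j$, and the even slots run the $(B-1)$-schedule on $2^j$ slots. The \emph{span} of a job extends from the start of its first slot to the end of its last. By induction, at most $B$ spans overlap.

To run the schedule, put $\ell=\lceil16(1+\gamma)n_0\rceil$. Divide the block into $x$ equal slots, where $x$ is the largest power of two with $x(2\ell+2)\le T$. Each slot contains $\ell$ c.u. for listening, followed by $\ell$ c.u. for transmission. A job stores the first update generated in the listening part of its first slot, and stays silent if there is none. If the schedule for the whole block is empty, we add one job of size one.

\subsection{The Evolution of AoI}
Shift a block to $[0,\tau]$ and let $H$ be its gain. Define the in-block age and its expected area by
\[
a(t)=\min\{t,\,t-r(t)\},\qquad Q=\E\int_0^\tau a(t)\,dt .
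\]
A lower bound on $Q/\tau$ that holds in every block is also a lower bound on $\Delta$.

A finite set $G$ cuts an interval into pieces. Let $V(G)$ be half the sum of their squared lengths, which is the area under a sawtooth that is reset at the start of the interval and at the points of $G$. Suppose that $G\subset[0,\tau]$ contains the generation time of every update that is both generated and delivered in the block. Then
\begin{equation}\label{saw}
\int_0^\tau a(t)\,dt\ge V(G).
\end{equation}
This remains true if the generation times are rounded up to whole c.u.

For the three schemes above, the blocks are independent and identically distributed. Let $p$ be the probability that a block contains a delivery. Let $f$ be the time of its first delivery, with $f=\tau$ if there is none. If $a_0$ is the AoI at the start of the block, the area under the AoI is $\int_0^\tau a(t)dt+a_0f$, and $a_0$ is independent of $f$. Looking back to the last block with a delivery gives $\E a_0\le\E a(\tau)/p$. Both $f^2/2$ and $a(\tau)^2/2$ are at most $\int_0^\tau a(t)dt$. Therefore
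\begin{equation}\label{upper}
\Delta\le\frac{Q+\sqrt{2Q}\,\E f/p}{\tau}\le\Big(1+\frac2p\Big)\frac Q\tau .
\end{equation}

\section{Performance Analysis of Average AoI}
We now bound $Q$ for each scheme and apply (\ref{upper}). For the DN and DP schemes, define the \emph{class} $\iota$ of a block as the largest $i\le M$ with $Hs_i\ge1+\eps$, or zero if there is none. Since $\Pr\{\iota<i\}\le(1+\eps)/s_i$,
\begin{equation}\label{spacing}
\E y_\iota=y_M+\sum_{i=1}^M(y_{i-1}-y_i)\Pr\{\iota<i\}\le y_M+(1+\eps)\sum_{i=1}^M\frac{y_i}{s_i}.
\end{equation}
In a block of class $i\ge1$, the destination uses only the jobs released at multiples of $y_i$. It decodes each of them after $s_i$ units of service. Since $s_M\to\infty$, (\ref{bler}) with $h=(1+\eps)/s_i$ and $\kappa^2=1/(1+\eps/2)$ bounds each error probability by $e^{-c\nu}$ for some $c>0$. A block has fewer than $\tau$ jobs, so the probability of any error is $o(\tau^{-2})$. Errors therefore add $o(1)$ to $Q$ and $\E f$, and we disregard them. In a block of class zero, we use $\int_0^\tau a(t)dt\le\tau y_0/2$.

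\subsection{Dyadic Non-Preemption Scheme}
The probability that some job finds no update is at most $\tau e^{-\rho w}=o(\tau^{-2})$, so we disregard this event as well. For large $\tau$, we have $d_l<y_l$ at every level $l$. A job of level $l$ thus ends before the next multiple of $y_l$.

Fix the class $i\ge1$. Jobs of level greater than $i$ cannot cause a skip at a multiple of $y_i$. Consider the gaps $z$ into which the executed releases at these multiples cut the block. The first gap is $y_i$. The gap after a job of level $l$ is the least multiple of $y_i$ that is at least $d_l$. Hence
\[
z^2=zy_i+(z-y_i)^2+(z-y_i)y_i\le zy_i+d_l^2+zy_i\mathbf 1\{y_i<d_1\}.
\]
Each of these jobs carries an update generated after its release, and delivers it within $d_i$ of the release. There are $\tau/(2y_l)$ jobs of level $l$, so
\[
\frac1\tau\int_0^\tau a(t)\,dt\le d_i+\frac{y_i}2+\sum_{l=1}^M\frac{d_l^2}{4y_l}+\frac{y_i}{2}\mathbf 1\{y_i<d_1\}.
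\]

Put $\Gamma=\sum_{i\ge1}y_i^{1/3}=\tau^{1/3}/(2^{1/3}-1)$ and average over the class. By (\ref{spacing}), the second term contributes at most $(1+\eps+o(1))\Gamma/2$, including class zero. The third is at most $\Gamma/4+O(w^2)$. Since $\Pr\{\iota=i\}=O(y_i^{-2/3})$ for $i<M$, the first contributes $O(w)$ and the last contributes $O(y_M+d_1^{1/3})=O(\tau^{2/9})$. Moreover, $f\le2y_\iota$ and $p\to1$, so the term containing $\E f$ in (\ref{upper}) is $O(1)$. Letting $\eps\downarrow0$, we obtain
\begin{equation}\label{DN}
\Delta_1\le(c_1+o(1))\,\tau^{1/3},\qquad c_1=\frac{3}{4(2^{1/3}-1)}\approx2.885 .
\end{equation}

\subsection{Dyadic Preemption Scheme}
Fix the class $i\ge1$ and a job released at a multiple $g$ of $y_i$. For $z<y_i$, the jobs released in $(g,g+z]$ have levels $l>i$, and their offsets from $g$ are odd multiples of $y_l$. Their total size is at most
\[
\sum_{l\le M:\,y_l\le z}\frac{s_l}2\Big(\frac z{y_l}+1\Big)\le\frac{Mz+2z}{(1+\eps)(M+2)}=\frac z{1+\eps}.
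\]
Only these jobs can preempt the job released at $g$. That job therefore receives $s_i$ units of service within a time
\[
z_i=\frac{(1+\eps)s_i}{\eps}=\frac{2y_i}{\eps(M+2)}=o(y_i).
\]

The expected time from $g$ back to the last generation, or to the start of the block if that is closer, is at most $1/\rho$. Given class $i$, the expected area is thus at most $\tau(y_i/2+z_i+1/\rho)$. By (\ref{spacing}), $Q/\tau\le((1+\eps)^2+o(1))L^2/4$. Also, $p\to1$ and $\E f\le1/\rho+2\E y_\iota+o(1)=O(L^2)$. Substituting into (\ref{upper}) and letting $\eps\downarrow0$ yields
\begin{equation}\label{DP}
\Delta_\infty\le(1+o(1))\,L^2/4 .
\end{equation}

\subsection{Nested Interleaving Scheme}
In this subsection, time is counted in slots. Call $[s,t]\subset[0,x]$ \emph{blank} if it contains the span of no job of size at least $1/H$. Let $A$ be the area of the set of pairs $s<t$ for which $[s,t]$ is blank. We show by induction that the $B$-schedule satisfies
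\begin{equation}\label{blank}
\E A\le1600\cdot4^Bx^{1+\alpha_B}.
\end{equation}
An empty schedule has $A=x^2/2$. This settles the case $B=0$ and the case $x<P_0$, since $P_0<80\cdot2^B$.

Otherwise, write $\alpha=\alpha_{B-1}$, so that $\alpha_B=\alpha/(2+\alpha)$. Let $j\ge0$ be the least integer with $2^j\ge1/H$. Each value $j$ has probability at most $2^{1-j}$, and $\Pr\{j>J\}\le2^{-J}$. If $j\le J$, partition $[0,x]$ into the retained bursts longer than $P_j$ and the intervals $[lP_j,(l+1)P_j)$ outside them. Every part contains a retained burst of order at least $j$. A blank interval therefore meets at most two parts.

If the maximal blank intervals on the two sides of a boundary have lengths $u$ and $v$, the pairs crossing that boundary have area at most $uv\le u^2/2+v^2/2$. It follows that $A$ is at most three times the sum of the blank areas of the parts. A part of length $P_j$ has blank area at most $P_j^2/2$. A burst has at most four times the blank area of its inner schedule, which it runs at half speed. There are at most $x/P_i$ bursts of order $i$. The induction hypothesis now gives
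\[
\frac{\E A}{x}\le\frac{x}{2^{J+1}}+\sum_{j=0}^J\Big(3R_j+\frac{4800\cdot4^B2^{j\alpha}}{R_j}\Big)
\le R_{J+1}+360\cdot2^B\sum_{j=0}^J2^{j\alpha/2}.
\]
From $P_J\le x$ we get $2^{J\alpha/2}\le x^{\alpha_B}$. The last sum is thus at most $(4/\alpha)x^{\alpha_B}\le4\cdot2^Bx^{\alpha_B}$, and $R_{J+1}\le60\cdot4^Bx^{\alpha_B}$. This proves (\ref{blank}).

We next account for missing updates and decoding errors. For a job of size $s\ge1/H$, apply (\ref{bler}) to its $s\ell$ symbols, with $h=1/s$ and $\kappa=1/2$. The error probability is at most $e^{-4\nu}+e^{-3\nu}<1/2$. Given $H$, such jobs therefore succeed independently, each with probability at least $p_0=(1-e^{-\rho})/2$.

Cut $[0,x]$ into consecutive cells, closing each cell as soon as it ceases to be blank. Their lengths $z_i$ satisfy $\sum z_i^2\le2A$, and every cell except possibly the last contains such a job. Hence
\[
\E\Big[\int_0^xa(t)\,dt\,\Big|\,H\Big]\le\sum_iz_i^2+\sum_{j<i}(1-p_0)^{i-j-1}z_iz_j\le2\Big(1+\frac1{p_0}\Big)A .
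\]
A slot lasts $\Theta(1)$ time units, $x\le\tau$, and $p\ge p_0\Pr\{H\ge1\}=p_0/e$. By (\ref{upper}), there is a constant $C=C(\gamma,\rho)$ such that
\begin{equation}\label{NI}
\Delta_B\le C\,4^B\tau^{\alpha_B}\qquad\text{for all }N\ge1,\ B\ge1,\ \tau\ge C .
\end{equation}

For comparison, a source that knew $H$ could send consecutive jobs of size $\lceil1/H\rceil$ from one buffer. Then $A\le x\min\{x,2\lceil1/H\rceil\}$, and the same argument gives an AoI of $O(L)$.

\subsection{Fixed Packet Blocklength}
We first record a change of measure of the type used in Arimoto's converse \cite{Arimoto}. In a block with gain $h$, replace $n$ prescribed channel inputs by zeros, and call the resulting law $\Pr_0$. The likelihood ratio $\Lambda$ of the true law with respect to $\Pr_0$ satisfies $\E_0\Lambda^{1+\eps}\le\exp(\eps(1+\eps)h\gamma n/2)$. By H\"older's inequality, every event $E$ obeys
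\begin{equation}\label{holder}
\Pr\{E\}\le\Big(e^{(1+\eps)\nu hn/n_0}\,{\Pr}_0\{E\}\Big)^{\eps/(1+\eps)}.
\end{equation}

Now consider a scheme whose schedule depends only on the generation times, and whose codewords each carry one update, last $s$ time units, and are decoded separately when they end. The NP, PR and RT schemes of \cite{Wang} have this form. After time $s$, the AoI is always at least $s$.

Suppose that $H\le(1-\eps)/s$. A codeword replaced by zeros is decoded correctly with probability at most $e^{-\nu}$. By (\ref{holder}), the probability that any codeword inside the block is decoded correctly is at most $Te^{-\eps^3\nu/2}=o(1/\tau)$. The event $H\le(1-\eps)/s$ has probability between $(1-\eps)/(s+1)$ and $1/s$. Thus
\[
\Delta\ge s-1+\frac{(1-\eps)\tau}{2(s+1)}-o(1).
\]
Minimizing over $s$ and letting $\eps\downarrow0$ shows that, for every blocklength,
\begin{equation}\label{fixed}
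\Delta\ge(1-o(1))\sqrt{2\tau}.
\end{equation}

\section{Optimal Packet Management}
We now show that no causal code improves on the constants in (\ref{DN}) and (\ref{DP}), or on the exponent in (\ref{NI}).

\begin{theorem}\label{main}
In the model of Section II and the regime (\ref{regime}), the following statements hold.
\begin{enumerate}
\item If $B\ge1$ is fixed, or more generally if $B\ln T=o(N)$, then eventually
\[
\frac{\tau^{\alpha_B}}{25B^2}\le\Delta_B\le C\,4^B\tau^{\alpha_B},\qquad \alpha_B=\frac1{2^{B+1}-1}.
\]
\item $\Delta_1=(c_1+o(1))\,\tau^{1/3}$, where $c_1=3/(4(2^{1/3}-1))$.
\item $\Delta_\infty=(1/4+o(1))(\log_2\tau)^2$.
\end{enumerate}
\end{theorem}

Only the lower bounds remain to be proved. Fix any scheme and any block. In the proofs of Lemmas \ref{buffer} and \ref{energy}, we condition on everything before the block, on all generation times, and on the shared randomness. We average over these at the end. Number the updates generated in the block $1,\ldots,K$, and note that $K$ is Poisson with mean $\lambda T\le T$. Within the block, the destination makes at most $T$ estimates of each $W_k$. All error terms below are uniform over schemes and blocks.

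\subsection{From Encoder Memory to Buffer Occupancy}
A general encoder has no identifiable buffers. We recover them from the posterior probabilities of the contents given the state.

\begin{lemma}\label{buffer}
Let $B\ln T=o(N)$ and $\eta=(1-3\eps)/B$. For every scheme with memory $B$, there is a random finite family of half-open intervals in $[0,\tau)$ that is independent of $H$, covers no point more than $B$ times, and satisfies
\[
Q\ge\E\,V\big(\{\text{left ends of the intervals longer than }\eta/H\}\big)-o(\tau^2T^{-3}).
\]
\end{lemma}

\begin{IEEEproof}
In this proof, time is counted in c.u. The state $S_T$ does not affect the block, so we replace it by a constant. Put $t_k=\lceil g_k\rceil$ and $W_{<k}=(W_1,\ldots,W_{k-1})$. For $t_k\le t\le T$, let $\pi_k(t)$ be the conditional probability of the true value of $W_k$ given $(S_t,W_{<k})$. In particular, $\pi_k(T)=e^{-\nu}$.

We first show that an update which leaves the memory early is not delivered. If $0<\theta<1$ and $h(t-t_k)\le(1-\eps)\theta n_0$, then
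\begin{equation}\label{forget}
\Pr\{\pi_k(t)<e^{-\theta\nu},\ k\text{ is delivered in the block}\mid H=h\}\le Te^{-\eps^3\theta\nu/2}.
\end{equation}
To prove this, replace the inputs $X_{t_k+1},\ldots,X_t$ by zeros. The earlier inputs depend only on $W_{<k}$. The later inputs depend only on $S_t$ and on contents generated after $t$. Under $\Pr_0$, the estimates are therefore independent of $W_k$ given $(S_t,W_{<k})$. The event in (\ref{forget}) then has $\Pr_0$-probability at most $Te^{-\theta\nu}$, and (\ref{holder}) gives (\ref{forget}).

Call $k$ \emph{admitted} if $\pi_k(t_k)\ge e^{-\eps\nu}$. Set $\theta=(1-2\eps)/B$. To each admitted update, assign the interval $[t_k,e_k)$, where $e_k$ is the first $t\ge t_k$ with $\pi_k(t)<e^{-\theta\nu}$. These intervals do not depend on $H$.

Apply (\ref{forget}) once with parameter $\eps$ and $t=t_k$, and once with parameter $\theta$ for each eligible $t$. Outside an event of probability at most
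\[
T^2e^{-\eps^4\nu/2}+T^3e^{-\eps^3\theta\nu/2}=o(T^{-3}),
\]
every delivered update is admitted and has $H(e_k-t_k)>(1-\eps)\theta n_0\ge\eta n_0$.

Next, suppose that $B+1$ given updates have intervals with a common point, and let $t$ be the latest of their left ends. At time $t$, the last of these updates has $\pi_k(t)\ge e^{-\eps\nu}$, and the other $B$ have $\pi_k(t)\ge e^{-\theta\nu}$. Fix a value $\sigma$ of $S_t$. For each value of $W_{<k}$, at most $e^{\theta\nu}$ contents have posterior probability at least $e^{-\theta\nu}$ given $(\sigma,W_{<k})$, and likewise with $\eps$ in place of $\theta$. Expose the independent contents $W_1,W_2,\ldots$ in order, without conditioning on $S_t$. The probability that all $B+1$ contents fall in these sets is at most
\[
e^{-B(1-\theta)\nu-(1-\eps)\nu}=e^{-B\nu-\eps\nu}.
\]

There are at most $e^{B\nu}$ values of $\sigma$, and $\E\binom K{B+1}\le T^{B+1}$. Hence some point is covered $B+1$ times with probability at most $T^{B+1}e^{-\eps\nu}=o(T^{-3})$. On that event, we replace the family by the empty one. The lemma follows from (\ref{saw}) and $V\le\tau^2/2$.
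\end{IEEEproof}

\subsection{Memory for $B$ Updates}
Long intervals are needed in deep fades, but each of them leaves one buffer fewer for all other gains. This tradeoff gives a recursion for the exponent.

\begin{lemma}\label{recursion}
Let $x\ge1$ and $B\ge1$. Consider a finite family of half-open intervals with left ends in $[0,x)$, possibly extending beyond $x$, that covers no point of $[0,x)$ more than $B$ times. Let $G$ be the set of left ends of the intervals longer than $1/H$, and let $\Phi=\E V(G)$, computed on $[0,x]$. Then $\Phi\ge x^{1+\alpha_B}/(12B)$.
\end{lemma}

\begin{IEEEproof}
We use induction on $B$. Let $m=x^{1-\alpha_B}$, and let $n$ be the number of intervals of length at least $m$. When $H\le1/m$, which has probability at least $1/(2m)$, the set $G$ has at most $n$ points. Therefore
\begin{equation}\label{few}
\Phi\ge\frac{x^2}{4m(n+1)}.
\end{equation}
If $n\le2B$, this proves the claim.

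Suppose that $n>2B$. At most $B$ of the $n$ intervals start after $x-m$. The left ends $b_1\le b_2\le\cdots$ of the others satisfy $b_{i+B}\ge b_i+m$. We thus obtain at least $n/(2B)$ disjoint windows $[b_i,b_i+m)\subset[0,x)$, each covered by one interval.

The other intervals starting in such a window cover its points at most $B-1$ times. Resetting the sawtooth at $b_i$ can only reduce its area. By induction, the window contributes at least $m^{1+\alpha_{B-1}}/(12B)$ to $\Phi$. For $B=1$, this bound holds directly, since the contribution is at least $m^2/2$. Hence
\[
\Phi\ge\frac{n\,m^{1+\alpha_{B-1}}}{24B^2}.
\]
Multiplying by (\ref{few}) and using $n+1\le3n/2$, we get $\Phi^2\ge x^2m^{\alpha_{B-1}}/(144B^2)$. Finally, $(1-\alpha_B)\alpha_{B-1}=2\alpha_B$.
\end{IEEEproof}

Take $\eps=1/6$ in Lemma \ref{buffer}, so that $\eta=1/(2B)$. Rescale time by $\eta$ and apply Lemma \ref{recursion} with $x=\tau/\eta$. This gives
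\[
\frac Q\tau\ge\frac{\eta\,(\tau/\eta)^{\alpha_B}}{12B}-o(T^{-2})\ge\frac{\tau^{\alpha_B}}{24B^2}-o(T^{-2}).
\]
Since $B=o(T)$, part 1 of Theorem \ref{main} follows.

\subsection{A Single Buffer}
Both exact constants come from the following inequality, which is an equality for bisection.

\begin{lemma}\label{splitlemma}
For $u,v\ge0$ and $1\le\beta\le2$, we have $(u+v)^\beta-u^\beta-v^\beta\le(2^\beta-2)(uv)^{\beta/2}$.
\end{lemma}

\begin{IEEEproof}
By homogeneity and symmetry, assume that $u=e^z$ and $v=e^{-z}$ with $z\ge0$. Equality holds at $z=0$. Put $\bar u=u/(u+v)$ and $\bar v=1-\bar u$. The derivative of the left side in $z$ has the sign of $(\bar u-\bar v)-(\bar u^\beta-\bar v^\beta)$. As a function of $\beta$, $\bar u^\beta-\bar v^\beta$ equals $\bar u-\bar v$ at $\beta=1$ and at $\beta=2$. Its derivative $\bar v^\beta[\ln(1/\bar v)-(\bar u/\bar v)^\beta\ln(1/\bar u)]$ can change sign only from positive to negative. It is therefore at least $\bar u-\bar v$ on $[1,2]$, and the left side is nonincreasing in $z$.
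\end{IEEEproof}

Insert points into $[0,\tau]$ one at a time, and suppose that point $k$ splits a piece into lengths $u_k$ and $v_k$. This insertion lowers $V$ by $u_kv_k$. If $z$ ranges over the lengths of the final pieces, Lemma \ref{splitlemma} telescopes to
\begin{equation}\label{split}
\tau^\beta-\sum z^\beta\le(2^\beta-2)\sum_k(u_kv_k)^{\beta/2}.
\end{equation}

For $B=1$, fix a realization of the family in Lemma \ref{buffer}. Its intervals are disjoint, and $\eta=1-3\eps$. Let $G(h)$ be the set of left ends of those longer than $\eta/h$. List the lengths that are at least one as $s_1\ge s_2\ge\cdots$, and insert the corresponding left ends in this order. Let $V_*=\frac12\sum z^2$ be the final value of $V$. For $h\le\eta$,
\[
V(G(h))=V_*+\sum_{k:\,h\le\eta/s_k}u_kv_k .
\]
By disjointness, both $V_*$ and every $V(G(h))$ are at least $\frac12\sum s_k^2$. We also have $\Pr\{H\le\eta/s\}\ge\eta/(s+1)$ and $\sum s_k\le\tau$. Averaging over $H$ gives
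\begin{align*}
\E V(G(H))&\ge\eta\sum_k\Big(\frac{(s_k+1)^2}2+\frac{u_kv_k}{s_k+1}\Big)-\frac{3\tau}2\\
&\ge\frac{3\eta}2\sum_k(u_kv_k)^{2/3}-\frac{3\tau}2
\ \ge\ \eta c_1\Big(\tau^{4/3}-\sum z^{4/3}\Big)-\frac{3\tau}2 .
\end{align*}
The second step is the arithmetic--geometric mean inequality. The third is (\ref{split}) with $\beta=4/3$.

If $V_*\le\tau^{3/2}$, H\"older's inequality gives $\sum z^{4/3}\le\tau^{2/3}(2V_*)^{1/3}=O(\tau^{7/6})$. If $V_*>\tau^{3/2}$, then $\E V(G(H))\ge(1-e^{-\eta})\tau^{3/2}$. In both cases, $\E V(G(H))\ge(\eta c_1-o(1))\tau^{4/3}$. Averaging over the family and letting $\eps\downarrow0$ proves part 2.

\subsection{Unlimited Memory}
Now only the energy limits the source. Put $h_j=(1+\eps)^j/\tau$, and let $J$ be the largest index with $h_J\le\eps$. For $1\le j\le J$, choose $h_j^*\in[h_{j-1},h_j]$ such that
\[
\E\Big[\int_0^\tau a(t)dt\,\Big|\,H=h_j^*\Big]\le\E\Big[\int_0^\tau a(t)dt\,\Big|\,h_{j-1}\le H\le h_j\Big].
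\]
Send the input $X$ of the block through $J$ channels with gains $h_j^*$ and independent noises, and run a copy of the destination on each. Let $D_j\subset\{1,\ldots,K\}$ be the set of updates delivered in copy $j$ and in no copy of smaller index. The next lemma says that delivery at gain $h$ costs the energy of about $1/h$ time units, even if the code mixes updates.

\begin{lemma}\label{energy}
$\sum_{j=1}^J\E|D_j|/h_j\le(1+\eps+o(1))\,\tau$.
\end{lemma}

\begin{IEEEproof}
We use two known facts.
\begin{itemize}
\item For a bounded random vector $X$ and an independent standard Gaussian vector $Z$, the mutual information $I(X;\sqrt hX+Z)$ is concave in $h$ and at most $h\,\E\|X\|^2/2$ nats \cite{GSV}.
\item If $Z,Z'$ are jointly Gaussian standard vectors whose cross-covariance is $\omega$ times the identity, with $0\le\omega<1$, then all measurable sets $E,E'$ satisfy
\begin{equation}\label{rhc}
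\Pr\{Z\in E,\,Z'\in E'\}\ge\big(\Pr\{Z\in E\}\Pr\{Z'\in E'\}\big)^{1/(1-\omega)}.
\end{equation}
This is reverse hypercontractivity \cite{Borell,MORSS}.
\end{itemize}
Related broadcast converses based on these two tools appear in \cite{GWSV} and \cite{LvHV}.

Let $U_j$ list the sets $D_1,\ldots,D_j$ and the contents of their members, with $U_0$ constant. Let $\tilde Y_j=\sqrt{h_{j+1}}X+\tilde Z$, where $\tilde Z$ is new independent noise. Put $F_j(h)=I(X;\sqrt hX+\tilde Z\mid U_j)$. Then $I(U_j;\tilde Y_j\mid U_{j-1})=F_{j-1}(h_{j+1})-F_j(h_{j+1})$. By concavity, $F_j(h)/h$ is nonincreasing, so telescoping gives
\begin{equation}\label{bc}
\sum_{j=1}^J\frac{I(U_j;\tilde Y_j\mid U_{j-1})}{h_{j+1}}\le\frac{F_0(h_2)}{h_2}\le\frac{\gamma T}2=\nu\tau .
\end{equation}

Write $\Ent$ for entropy in nats. A value of $U_j$ that specifies $n$ contents has probability at most $e^{-\nu n}$. Hence $\Ent(U_j)\ge\nu\sum_{i\le j}\E|D_i|$. Summation by parts gives
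\begin{equation}\label{abel}
\sum_{j=1}^J\frac{\Ent(U_j)-\Ent(U_{j-1})}{h_{j+1}}\ge\nu\sum_{j=1}^J\frac{\E|D_j|}{h_{j+1}} .
\end{equation}

It remains to bound $\Ent(U_j\mid U_{j-1},\tilde Y_j)$. Fix $j$ and $k$, and let $\pi_k$ be the posterior probability of the true $W_k$ given $\tilde Y_j$. Given all the contents, let $q$ be the probability that copy $j$ delivers $k$, and let $q'$ be the probability that $\pi_k<e^{-s}$.

For the moment, couple the output of copy $j$ with $\tilde Y_j$ by setting it equal to $\omega\tilde Y_j+\sqrt{1-\omega^2}Z''$. Here $Z''$ is independent noise and $\omega=\sqrt{h_j^*/h_{j+1}}\le(1+\eps)^{-1/2}$. The estimates of $W_k$ are then independent of $W_k$ given $\tilde Y_j$. The two events therefore occur together with probability at most $Te^{-s}$. Put $\kappa=1-(1+\eps)^{-1/2}$. Applying (\ref{rhc}) for each value of the contents gives $\E[(qq')^{1/\kappa}]\le Te^{-s}$.

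Return to independent noises. By Jensen's inequality,
\[
\Pr\{k\in D_j,\ \pi_k<e^{-s}\}\le\E[qq']\le(Te^{-s})^\kappa .
\]
We integrate over $s\ge0$, using this bound for $s\ge(1+3/\kappa)\ln T$, and obtain
\[
\Ent\big((W_k)_{k\in D_j}\mid D_j,\tilde Y_j\big)\le\E\sum_{k\in D_j}\ln\frac1{\pi_k}\le\Big(1+\frac3\kappa\Big)\E|D_j|\ln T+\frac{K}{\kappa T^3}.
\]
Taking the cross-entropy with a random set that includes each index independently with probability $T^{-3}$ gives $\Ent(D_j)\le3\,\E|D_j|\ln T+2KT^{-3}$. Consequently,
\[
\Ent(U_j\mid U_{j-1},\tilde Y_j)=O\big(\E|D_j|\ln T+KT^{-3}\big).
\]

The mutual information in (\ref{bc}) equals $\Ent(U_j)-\Ent(U_{j-1})-\Ent(U_j\mid U_{j-1},\tilde Y_j)$. Combine this with (\ref{abel}), $\E K\le T$ and $\sum_j1/h_{j+1}\le\tau/\eps$. We get
\[
(\nu-O(\ln T))\sum_{j=1}^J\frac{\E|D_j|}{(1+\eps)h_j}\le\nu\tau+o(1),
\]
which proves the lemma because $\ln T=o(\nu)$.
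\end{IEEEproof}

Insert the generation times of $D_1$ into $[0,\tau]$, then those of $D_2$, and so on. Let $V_j$ be the value of $V$ after $D_j$, with $V_0=\tau^2/2$. By (\ref{saw}) and the choice of $h_j^*$, we have $Q\ge e^{-\eps}\sum_j(h_j-h_{j-1})\E V_j$. Summation by parts gives
\begin{equation}\label{area}
e^\eps Q+\frac\tau2\ge h_J\,\E V_J+\frac1{1+\eps}\,\E\sum_{j=1}^J\sum_{k\in D_j}h_ju_kv_k .
\end{equation}

We may assume that $Q\le\tau L^2$. Since $h_J\ge\eps/2$, (\ref{area}) implies $\E V_J=O(\tau L^2)$. Dividing (\ref{split}) by $\beta-1$ and letting $\beta\downarrow1$ gives $\sum z\log_2(\tau/z)\le2\sum_k\sqrt{u_kv_k}$. Two applications of Jensen's inequality then yield
\[
2\,\E\sum_k\sqrt{u_kv_k}\ge\tau\log_2\frac{\tau^2}{2\,\E V_J}\ge(1-o(1))\,\tau L .
\]
On the other hand, the Cauchy--Schwarz inequality, (\ref{area}) and Lemma \ref{energy} give
\[
\Big(\E\sum_k\sqrt{u_kv_k}\Big)^2\le(1+\eps)\Big(e^\eps Q+\frac\tau2\Big)(1+\eps+o(1))\,\tau .
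\]
Thus $Q/\tau\ge(e^{-\eps}(1+\eps)^{-2}-o(1))L^2/4$. Letting $\eps\downarrow0$ proves part 3 and completes the proof of Theorem \ref{main}.

\subsection{Required Buffer Size}
For $B=\lceil\log_2L\rceil$, we have $4^B\le4L^2$ and $\tau^{\alpha_B}\le2$. Hence (\ref{NI}) and part 3 give $\Delta_B=O(\Delta_\infty)$. Conversely, suppose that $\ln T\cdot\ln L=o(N)$ and $B\le(1-\eps)\log_2L$. Part 1 gives $\Delta_B\ge2^{L^\eps/2}/(25B^2)$, which eventually exceeds every power of $L$. Under this slightly stronger assumption on $N$, the memory needed for an order-optimal AoI is therefore $(1+o(1))\log_2\log_2\tau$ updates.

\section{Numerical Results}
For the parameters $N=150$ and $\gamma=4.5$ dB used in \cite{Wang}, one time unit is about $74$ c.u. Table \ref{tab} evaluates the leading terms of (\ref{fixed}) and Theorem \ref{main}. The entries omit lower-order terms, so they indicate growth rates and are neither simulations nor guarantees at finite $N$.

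\begin{table}[h]
\centering
\caption{Leading terms of the average AoI, in time units}\label{tab}
\begin{tabular}{c|ccc}
$\tau$ & Fixed blocklength (lower bound) & One buffer & Unlimited memory\\
 & $\sqrt{2\tau}$ & $c_1\tau^{1/3}$ & $(\log_2\tau)^2/4$\\ \hline
$10^3$ & 45 & 29 & 25\\
$10^4$ & 141 & 62 & 44\\
$10^6$ & 1414 & 289 & 99
\end{tabular}
\end{table}

\section{Conclusions}
We studied feedback-free status updating over Rayleigh block fading in the regime (\ref{regime}), with ideal error detection and generation times known to the destination. Among all causal codes with memory for a fixed number $B$ of updates, the minimum average AoI grows as $\tau^{1/(2^{B+1}-1)}$. Dyadic packet management attains the exact leading constants for one buffer and for unlimited memory. Stale updates are useful because the source can keep transmitting them for a possible deep fade while it sends fresh updates for a good channel. We have not determined the leading constants for $2\le B<\infty$, and our lower bounds do not cover a fixed $N$ with $T\to\infty$.

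\end{document}
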